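# Competitive optimality of a permutation test of independence under a bounded density ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax theory judges an independence test by the hardest table of a given size. We instead compare it, table by table, with an oracle that knows the joint distribution and is only required to ignore the names of the categories. We construct one polynomial-time permutation test that is valid under every product distribution. Suppose that the joint probabilities are at most a constant multiple of the products of the marginal probabilities, and that the oracle needs $n$ observations. Then the test needs at most $n^{4/3}$ observations, up to logarithmic factors. The alphabets may be infinite, the marginals are arbitrary, and the bound on the ratio is needed only in cells with expected count below one. No test can improve the exponent $4/3$. Under the planted biclique hypothesis, no polynomial-time test can improve it even for nearly uniform marginals.

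## 1 Introduction

Testing independence in a contingency table is one of the oldest tasks in statistics, and permuting one of the two variables calibrates any statistic exactly. Kim, Balakrishnan and Wasserman (2022), henceforth KBW, showed that this calibration is compatible with minimax power. Their guarantees use a different statistic for each distance. They also point out that a minimax test may do poorly against a particular alternative.

This raises a basic question: at a given table, how many more observations does a single test need than the best test designed for that table? An unrestricted competitor can know the sign of the deviation in every cell, so its advantage grows without bound with the alphabet. The comparison becomes meaningful once the competitor must treat category names as arbitrary, as the tests of Pearson, Fisher and KBW do. We answer the question, up to logarithmic factors, for tables of any size whose density with respect to the product of their marginals is bounded.

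### 1.1 Other benchmarks and their limitations

Worst-case rates for discrete independence testing are known in the $\ell_1$ distance (Diakonikolas and Kane, 2016; Diakonikolas et al., 2021) and in the $\ell_2$ distance (KBW; Berrett et al., 2021). Local minimax theory lets the rate depend on the null distribution. It has been developed for goodness-of-fit testing (Valiant and Valiant, 2017) and two-sample testing (Lam-Weil et al., 2022). Both approaches fix a distance and then consider the least favorable direction.

The benchmark used here needs no distance. Acharya et al. (2011, 2012) introduced it for two-sample testing; see also Balakrishnan and Wasserman (2018). The 2012 paper shows that about $n^{3/2}$ observations suffice, and about $n^{7/6}$ are necessary, to match a label-invariant oracle that uses $n$. We know of no published counterpart for independence.

### 1.2 Challenges and related work

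In two-sample testing, the oracle sees an unordered list of nearly independent counts. Such lists can be studied by moment methods (Valiant, 2011) or as permutation mixtures (Han and Niles-Weed, 2024). In independence testing, it sees an unlabeled bipartite multigraph. It may count cycles, search for dense subtables, or try every alignment of the data with the known distribution. All of these strategies must be ruled out at once.

Unequal marginals add a second difficulty. Frequencies reveal part of each label, so the categories are not exchangeable under the null hypothesis. Moreover, most observed categories may never be seen again, so the test cannot learn their probabilities.

We address the first difficulty with the pairing argument in Section 6 of KBW, which builds on Hoeffding (1963) and Dümbgen (1998). KBW use it to bound the critical value of a test. We use it to bound the power of the oracle. Other inequalities for double-indexed permutation statistics appear in Zou et al. (2026). For the second difficulty, we group categories by frequency as in Good (1953) and adapt local moment matching (Han et al., 2018).

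### 1.3 Overview of our results

- **A competitive permutation test (Theorem 3.2).** Under a bounded density ratio, one test needs at most about $n^{4/3}$ observations whenever the oracle needs $n$. The test does not know $n$, the alphabets or the bound on the ratio.
- **A lower bound at each table (Theorem 5.1).** Under the same assumption, we bound the sample size of every label-invariant test from below by explicit quadratic forms in the table.
- **Optimality of the exponent (Propositions 6.1 and 6.2).** Every test needs about $n^{4/3}$ observations at some table with ratio at most two. If the planted biclique hypothesis holds, polynomial-time tests cannot improve this exponent even for nearly uniform marginals.

We have not been able to remove the bound on the ratio in the sparse cells. Section 7 explains where it is used.

### 1.4 Outline of the paper

Section 2 defines the benchmark and Section 3 describes the test. Sections 4 and 5 analyze the test, and Section 6 shows that the exponent is sharp. The remaining proofs are in the appendices.

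**Notation.** The letters $c,C,C_0,C_1$ denote positive absolute constants. Throughout, $R$ is an integer larger than an absolute constant $R_0$, and
$$m=R^3,\qquad L=\log m.$$
We write $a\lesssim b$ for $a\le L^Cb$. A term $o(1)$ tends to zero as $R\to\infty$, uniformly in everything else. The Poisson mass function is $\mathrm{poi}(k;\lambda)$.

## 2 Background

We observe i.i.d. pairs $(Y_1,Z_1),(Y_2,Z_2),\ldots$ from a distribution $P$ on a product $\mathcal Y\times\mathcal Z$ of countable sets. Its marginals are $p$ and $q$, and we omit categories of probability zero. Write
$$P_0=p\otimes q,\qquad \Delta=P-P_0,\qquad r_{ij}=\frac{P(i,j)}{p_iq_j}-1 .$$
For $B\ge2$, let $\mathcal P(B)$ be the class of distributions with $P\le BP_0$. On this class $|r_{ij}|\le B$. The class contains every table with $P(i,j)=p_iq_j(1\pm\varepsilon)$ and $\varepsilon\le1$, and every table with $\min_ip_i\ge1/B$.

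### 2.1 The label-invariant oracle

A test is *label-invariant* if it is unchanged when $\mathcal Y$ and $\mathcal Z$ are separately relabeled. Equivalently, it depends only on the *pattern* of the sample, which records which $Y$'s coincide and which $Z$'s coincide.

Define $n^*(P)$ as the smallest $n$ for which some label-invariant test $\phi$ satisfies
$$\mathbb E_{P_0^n}[\phi]\le 1/4,\qquad \mathbb E_{P^n}[\phi]\ge 3/4 .$$
This test may depend on $P$ and has no computational limit. It need not be valid under any null distribution other than $P_0$.

### 2.2 Permutation procedure

Let $g_Y$ and $g_Z$ be bounded positive semidefinite kernels. Given $N_0\ge8$ observations, let $U$ be the fourth-order $U$-statistic with kernel $h=h_Yh_Z$, where
$$h_Y=g_Y(y_1,y_2)+g_Y(y_3,y_4)-g_Y(y_1,y_3)-g_Y(y_2,y_4)$$
and $h_Z$ is defined in the same way. The *elementary test* draws nine independent uniform permutations of the $Z$'s. It rejects if $U$ strictly exceeds all nine permuted values. Under independence, its level is at most $1/10$ conditionally on the $Y$'s and the multiset of $Z$'s.

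Put
$$F(y,z)=\sum_{i,j}g_Y(y,i)g_Z(z,j)\Delta_{ij},\qquad H=\sum_{i,j}F(i,j)\Delta_{ij},\qquad \psi_1=\mathbb E_PF^2+\mathbb E_{P_0}F^2 .$$
Let $\psi_2$ be the maximum of $\mathbb E[g_Y^2(Y_1,Y_2)g_Z^2(Z_a,Z_b)]$ over $(a,b)\in\{(1,2),(1,3),(3,4)\}$.

**Lemma 2.1 (Two moments bound, after KBW).** *If $H>0$ and $H^2\ge C(\psi_1/N_0+\psi_2/N_0^2)$, then the elementary test rejects with probability at least $0.9$.*

*Proof.* Let $\psi_1'$ be the variance of the conditional mean of the symmetrized kernel given one observation, and let $U^\pi$ be a permuted value of $U$. In proving their Theorem 5.1, KBW show that
$$\mathrm{Var}[U]\le C\big(\psi_1'/N_0+\psi_2/N_0^2\big),\qquad \mathbb E[(U^\pi)^2]\le C\psi_2/N_0^2 .$$
Integrating the second and third observations out of $h$ gives
$$2\{F(y_1,z_1)-F(y_1,z_4)-F(y_4,z_1)+F(y_4,z_4)\}.$$
The same formula holds with the roles of $\{1,4\}$ and $\{2,3\}$ exchanged. Hence $\mathbb E[U]=4H$ and $\psi_1'\le C\psi_1$. By Chebyshev's inequality, with probability at least $0.9$ we have $U>2H$ while all nine permuted values are below $2H$. ∎

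## 3 A competitive permutation test

The test needs a kernel that captures what frequencies reveal about labels. Up to logarithmic factors, only $R$ frequencies below $R^2$ are needed for this purpose.

**Lemma 3.1 (Rounding Poisson counts).** *There are weights $\eta_k\in[0,\sqrt k]$, $k\ge1$, with the following properties.*

1. *The set $\mathsf K=\{k\le R^2:\eta_k>0\}$ satisfies $|\mathsf K|\lesssim R$. The weights on $\mathsf K$ can be computed in time polynomial in $R$.*
2. *For every $\lambda>0$, the numbers $\pi_k(\lambda)=\eta_k\,\mathrm{poi}(k;\lambda)$, $k\ge1$, sum to at most one. We assign the remaining mass to $k=0$.*
3. *If $K\sim\pi(\lambda)$, then $\mathrm{Binomial}(K,1/2)$ is within total variation distance $Cm^{-2}(1\wedge\lambda)$ of $\mathrm{Poisson}(\lambda/2)$.*

### 3.1 The kernel

We describe the construction for $Y$. Let $\lambda_i=mp_i$. Take $R$ training samples with independent $\mathrm{Poisson}(m)$ sizes, and let $X_{is}$ be the count of category $i$ in sample $s$. These counts are independent $\mathrm{Poisson}(\lambda_i)$ variables. Let $\widehat F_i(k)$ be the fraction of the $R$ samples in which $X_{is}=k$. For $k\in\mathsf K$ define
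$$\widehat\mu_k=1+\eta_k\sum_i\widehat F_i(k),\qquad \varphi_k(i)=\frac{\eta_k\widehat F_i(k-1)}{k},$$
and let
$$\omega(i)=\sum_{k\in\mathsf K,\,k\ge2}\frac{\eta_k\widehat F_i(k-2)}{(k-1)\sqrt{\widehat\mu_k}}+\frac1{R\sqrt{1+X_{i1}}+X_{i1}} .$$
The *global kernel* is
$$g_\star(i,i')=\sum_{k\in\mathsf K}\frac{k}{\widehat\mu_k}\varphi_k(i)\varphi_k(i')+\omega(i)\,\mathbf 1(i=i'). \tag{1}$$
Its first part merges categories of similar frequency. Its second part counts weighted collisions. For each category $i$ we also use the *local kernel* $g_i(y,y')=\mathbf 1(y=y'=i)$.

The kernels for $Z$ are defined in the same way. When $j$ denotes a column, $\lambda_j$ means $mq_j$.

### 3.2 The test and its guarantee

Given $N$ observations and $\delta\in(0,1/4]$, set $T=\lceil20\log(N/\delta)\rceil$ and $R=\lfloor(N/(5T))^{1/4}\rfloor$. If $R\le R_0$, accept. Otherwise form $T$ disjoint blocks of $5R^4$ observations and proceed as follows.

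1. In each block, build the global kernel for $Y$ from $2R^4$ observations, and the global kernel for $Z$ from another $2R^4$. If the Poisson sample sizes exceed this budget, use the zero kernel.
2. On the remaining $R^4$ observations of the block, run the elementary test for every pair $(g_u^Y,g_v^Z)$. Here $u$ is $\star$ or an observed row, and $v$ is $\star$ or an observed column.
3. Reject if some pair $(u,v)$ rejects in at least half of the blocks.

**Theorem 3.2 (Competitive guarantee).** *The test runs in polynomial time and has type I error at most $\delta$ under every product distribution. Let $B\ge2$ and suppose that*
$$P(i,j)\le Bp_iq_j\quad\text{for every cell with } Np_iq_j<1. \tag{2}$$
*Then the type II error at $P$ is at most $\delta$ whenever*
$$N\ge\{B\log(N/\delta)\}^C\,n^*(P)^{4/3}. \tag{3}$$

**Remark 3.3.**

- Condition (2) holds on all of $\mathcal P(B)$, however large the alphabets are. It is vacuous if every cell has expected count at least one under independence.
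- Consider any subclass of $\mathcal P(B)$ and any label-invariant test of independence with level $1/4$. If that test has power $3/4$ on the subclass with $n$ observations, then $n^*(P)\le n$ throughout the subclass. So (3) is a simultaneous comparison with all such tests.

## 4 A combinatorial concentration inequality

Let $A$ be a finite matrix whose rows and columns are each partitioned into classes. Let $\sigma$ and $\tau$ be independent uniform class-preserving permutations of the rows and columns, and set $A^{\sigma\tau}_{uv}=A_{\sigma(u)\tau(v)}$. Write $\Pi_Y$ and $\Pi_Z$ for the projections that average within classes.

Call a row or column *movable* if its class has at least two elements. Let $s_u$ be the squared norm of row $u$ of $A\Pi_Z$. Let $s_v$ be the squared norm of column $v$ of $\Pi_YA$. Let $s_{\max}$ be the largest of these values over movable rows and columns. Finally, put
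$$\Sigma^2=\sum_{a:\,|a|\ge2}\frac1{|a|}\Big(\sum_{u\in a}s_u\Big)^2+\sum_{u,v\text{ movable}}A_{uv}^4,$$
where $a$ ranges over both row classes and column classes.

**Proposition 4.1 (Overlap with a relabeled copy).** *If $\gamma\ge0$ and $\gamma\max\{\Sigma,s_{\max}\}\le1/34$, then*
$$\log\mathbb E\exp\big(\gamma\langle A,A^{\sigma\tau}\rangle\big)\le\gamma\|\Pi_YA\Pi_Z\|_F^2+192\gamma^2\Sigma^2 .$$

The part of $A$ that varies within both row and column classes enters only through fourth powers. This one term controls cycle counts, subtable searches and alignments together. The proof is in Appendix C.

## 5 Power analysis through quadratic forms

Let $\mu_k=1+\sum_i\pi_k(\lambda_i)$. For a bounded function $f$ on $\mathcal Y$, define
$$\mathcal M(f)=\sum_{k\in\mathsf K}\frac k{\mu_k}\Big(\sum_i\pi_k(\lambda_i)f_i\Big)^2,\qquad \mathcal D(f)=\sum_i(w_i'+w_i'')f_i^2,$$
where
$$w_i'=\sum_{k\in\mathsf K,\,k\ge2}\frac{k\,\pi_k(\lambda_i)}{\sqrt{\mu_k}},\qquad w_i''=\frac{\lambda_i^2}{R\sqrt{1+\lambda_i}+\lambda_i}.$$
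Set $\mathcal Q_\star=\mathcal M+\mathcal D$ and $\mathcal Q_i(f)=\sqrt R\,\lambda_if_i^2$. Define the same forms on $\mathcal Z$.

Each form is a sum of squares of linear functionals. It therefore extends to Hilbert-valued functions. For $\mathcal Q=\sum_a\ell_a^2$ and $\mathcal Q'=\sum_b(\ell_b')^2$, we set $\mathcal Q\otimes\mathcal Q'=\sum_{a,b}(\ell_a\otimes\ell_b')^2$. This product is monotone in each factor. The key quantity is
$$\Gamma_R(P)=\frac1m\sup_{u\in\{\star\}\cup\mathcal Y,\;v\in\{\star\}\cup\mathcal Z}(\mathcal Q_u^Y\otimes\mathcal Q_v^Z)(r).$$

**Theorem 5.1 (Limit of the oracle).** *For every $P\in\mathcal P(B)$ and every $R>R_0$,*
$$n^*(P)\ge\frac{R^3}{L^C\{B^2+\Gamma_R(P)\}} .$$

*Proof sketch.* We draw rounded marginal counts and generate the sample from them by rejection sampling. Categories with equal counts are then exactly exchangeable under the null hypothesis, and the categories with count one can be pooled. The resulting Poisson experiment has the second moment that appears in Proposition 4.1, and $B^2+\Gamma_R$ controls every term there. Appendix D gives the full proof.

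**Proposition 5.2 (Power in one block).** *If $P\in\mathcal P(B)$ and $\Gamma_R(P)\ge BL^C$, then there is a fixed pair $(u,v)$ whose elementary test rejects in each block with probability at least $3/4$.*

The proof is in Appendix E. These two results give the main theorem.

*Proof of Theorem 3.2.* The running time follows from the construction and Lemma 3.1.

Under the null hypothesis, condition on the kernels, on the $Y$'s, on the $Z$'s outside the testing parts, and on the multiset of $Z$'s in each testing part. This fixes a list of at most $(N+1)^2$ pairs. Each pair rejects independently across blocks with probability at most $1/10$. By Hoeffding's inequality, the type I error is at most $(N+1)^2e^{-0.32T}\le\delta$.

For the type II error, it suffices to find a pair that rejects in each block with probability at least $3/4$, since $e^{-T/8}\le\delta$. A local kernel can reject only if its category is observed, so restricting to observed categories loses nothing. Condition (3) implies $R>R_0$, and by construction $N\le80TR^4$. Put $B'=\max\{B,C_1T\}$ with $C_1$ large.

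Suppose first that $P\notin\mathcal P(B')$. By (2), some cell satisfies $p_iq_j\ge1/N$ and $P(i,j)>B'p_iq_j$. Hence $P(i,j)\ge C_1/(80R^4)$. For the corresponding pair of local kernels,
$$H=\Delta_{ij}^2\ge P(i,j)^2/4,\qquad \psi_1\le2P(i,j)^3,\qquad \psi_2\le P(i,j)^2 .$$
So Lemma 2.1 applies with $N_0=R^4$.

Suppose next that $P\in\mathcal P(B')$. Theorem 5.1 gives
$$(B')^2+\Gamma_R(P)\ge\frac{(N/(80T))^{3/4}}{L^Cn^*(P)} .$$
If the constant in (3) is large enough, Proposition 5.2 applies with $B'$ in place of $B$. ∎

## 6 Optimality of the exponent

With $n$ observations, an oracle can recognize about $n^{1/3}$ rows and as many columns by their frequencies. The same mechanism underlies the two-sample lower bound of Acharya et al. (2012).

**Proposition 6.1 (All tests).** *For every large $n$, there is a finite family in $\mathcal P(2)$, with common marginals and $n^*(P)\le n$, that has the following property. If $N\le cn^{4/3}/(\log n)^{1/3}$, then every test of level $1/4$ has power below $3/4$ at some member of the family. The oracles can be chosen to have level $1/4$ under all product distributions.*

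For efficient tests, the same exponent arises for a second reason. Consider a $d\times d$ matrix of independent fair bits, and the same matrix with a uniformly chosen $k\times k$ submatrix set to one. The *planted biclique hypothesis* states that, for each $\epsilon>0$ and $k=\lceil d^{1/2-\epsilon}\rceil$, no randomized polynomial-time algorithm distinguishes the two with both errors at most $1/3$ for all large $d$.

**Proposition 6.2 (Efficient tests, nearly uniform marginals).** *Assume the planted biclique hypothesis and fix $\epsilon\in(0,1/3)$. Let $\mathcal C_n$ be the class of $d\times d$ tables $P\in\mathcal P(2)$ with $d\le n$, marginal probabilities in $[1/(2d),2/d]$, and $n^*(P)\le n$. No polynomial-time test of level $1/4$ attains power $3/4$ on $\mathcal C_n$ with $\lceil n^{4/3-\epsilon}\rceil$ observations for all large $n$.*

## 7 Discussion

Under a bounded density ratio, the worst-case price of not knowing the alternative is a factor $n^{1/3}$ in sample size, up to logarithms. Permutation tests based on quadratic kernel statistics attain this price, even against an oracle with unlimited computation.

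The main open question is whether (2) can be removed. It is used in the rejection sampling step, in the variance bounds, and in the control of $s_{\max}$ and of the fourth powers in Proposition 4.1. Sparse cells with a large ratio appear to require a truncated second moment. Our test also splits the sample, and we have not optimized the logarithmic factors. A version suited to moderate sample sizes would be useful.

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A. and Pan, S. (2011). Competitive closeness testing. *COLT*.

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. (2012). Competitive classification and closeness testing. *COLT*.

Balakrishnan, S. and Wasserman, L. (2018). Hypothesis testing for high-dimensional multinomials: a selective review. *Ann. Appl. Stat.* 12.

Berrett, T., Kontoyiannis, I. and Samworth, R. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* 49.

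Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Diakonikolas, I., Gouleakis, T., Kane, D., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. *STOC*.

Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Dümbgen, L. (1998). Symmetrization and decoupling of combinatorial random elements. *Statist. Probab. Lett.* 39.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching. *COLT*.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

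Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50. arXiv:2003.13208.

Lam-Weil, J., Carpentier, A. and Sriperumbudur, B. (2022). Local minimax rates for closeness testing of discrete distributions. *Bernoulli* 28.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica* 32.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

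Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

## A Elementary bounds

We use two standard tail bounds throughout. First,
$$\mathbb P\{\mathrm{Poisson}(\lambda)\le\lambda/2\}\le e^{-\lambda/8}.$$
Second, if $X$ is a sum of independent variables in $[0,1]$, then Chernoff's bound gives
$$1+\mathbb EX\lesssim1+X\lesssim1+\mathbb EX\quad\text{with probability at least }1-m^{-10}. \tag{4}$$

Let $K$ have the law $\pi(\lambda)$ of Lemma 3.1, or the law $\mathrm{Poisson}(\lambda)$. For $k\ge1$ we have $\mathbb P(K=k)\le\sqrt k\,\mathrm{poi}(k;\lambda)\le(e\lambda/k)^k$. Treating $\lambda\le1$ and $\lambda>1$ separately gives
$$\mathbb EK\le C\lambda,\qquad \mathbb E[K^2;K\ge2]\le C\lambda^2,\qquad \mathbb E[K^{3/2};K\ge2]\le\frac{C\lambda^2}{\sqrt{1+\lambda}}, \tag{5}$$
$$\mathbb P\{K>C_0L(1\vee\lambda)\}\le m^{-10}(1\wedge\lambda). \tag{6}$$
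By (5) and the Cauchy–Schwarz inequality,
$$w_i'\le C\lambda_i,\qquad \mathcal Q_\star(f)\le C\sum_i\lambda_if_i^2\le Cm\|f\|_\infty^2. \tag{7}$$

## B Proof of Lemma 3.1

**• Construction.** Let $D=\lceil3L\rceil$. Partition $\{1,\ldots,R^2\}$ into consecutive intervals. The interval starting at $k$ has length $\max\{1,\lfloor\sqrt{k/D}/12\rfloor\}$, and the last interval is truncated. There are at most $C(D+R\sqrt D)$ intervals.

On each interval $I$, Carathéodory's theorem gives weights $\eta_k'\ge0$, at most $D$ of them nonzero, such that
$$\sum_{k\in I}\eta_k'k^l=\sum_{k\in I}k^l\qquad(0\le l<D).$$
Linear programming finds such weights in polynomial time. Taking $l=0$ shows that $\eta_k'\le|I|\le\sqrt k$. Set $\eta_k'=1$ for $k=0$ and for $k>R^2$.

**• Error after thinning.** Thin the measure $\eta_k'\,\mathrm{poi}(k;\lambda)$ with probability $1/2$. Its $\ell_1$ distance from $\mathrm{Poisson}(\lambda/2)$ is
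$$E(\lambda)=\sum_x\mathrm{poi}(x;\lambda/2)\Big|\sum_k(\eta_k'-1)\,\mathrm{poi}(k-x;\lambda/2)\Big| .$$
Intervals of length one contribute nothing. The other intervals start at some $k\ge576D$.

First consider those that start at some $k\le8\lambda$. They exist only if $\lambda\ge1$, and their lengths are at most $h=\frac13\sqrt{\lambda/(2D)}$. Let $\nabla$ be the forward difference. By Newton's formula, any sequence $g$ differs on $I$ from a polynomial of degree less than $D$ by at most $h^{D-1}\sum_{k\in I}|\nabla^Dg(k)|$. Also $\sum_{k\in I}|\eta_k'-1|\le2h$. So these intervals contribute at most
$$2h^D\,\|\nabla^D\mathrm{poi}(\cdot\,;\lambda/2)\|_1 .$$
For $X\sim\mathrm{Poisson}(\nu)$ we have $\|\nabla\mathrm{poi}(\cdot\,;\nu)\|_1=\mathbb E|X/\nu-1|\le\nu^{-1/2}$. Writing the Poisson law as a $D$-fold convolution bounds the contribution by $2h^D(2D/\lambda)^{D/2}=2\cdot3^{-D}$.

The remaining intervals contribute at most
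$$\sum_{k\ge\max\{8\lambda,576D\}}\sqrt k\,\mathrm{poi}(k;\lambda)\le(1\wedge\lambda)\sum_{k\ge576D}(e/8)^{k-1}.$$
Hence $E(\lambda)\le m^{-2}(1\wedge\lambda)$.

**• Normalization.** It follows that $\sum_{k\ge1}\eta_k'\,\mathrm{poi}(k;\lambda)\le(1+m^{-2})(1\wedge\lambda)$. Take $\eta_k=(1-m^{-2})\eta_k'$ for $k\ge1$. Then $\pi(\lambda)$ is a probability distribution. It lies within $\ell_1$ distance $Cm^{-2}(1\wedge\lambda)$ of the measure just studied, which proves the lemma. ∎

## C Proof of Proposition 4.1

Write $\Pi^\perp=I-\Pi$. Class-preserving permutations commute with both projections and fix the range of $\Pi$. Therefore
$$\langle A,A^{\sigma\tau}\rangle=\|\Pi_YA\Pi_Z\|_F^2+X_1+X_2+X_3 .$$
Here $X_1=\langle\Pi_Y^\perp b,b^\sigma\rangle$ with $b=A\Pi_Z$, the term $X_2$ is its analogue for columns, and $X_3=\langle\Pi_Y^\perp A\Pi_Z^\perp,A^{\sigma\tau}\rangle$. Put $\theta=3\gamma$.

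**• Random pairs.** In each class of size $M\ge2$, choose $\lfloor M/2\rfloor$ disjoint pairs $\{u,u'\}$ uniformly at random. Give each pair the weight $c_u=(M-1)/(2\lfloor M/2\rfloor)\le1$. By symmetry and a comparison of traces,
$$\mathbb E\sum_{\{u,u'\}}c_u(e_u-e_{u'})(e_u-e_{u'})^\top=\Pi^\perp .$$
By Jensen's inequality, it suffices to bound the exponential moments with $\Pi^\perp$ replaced by this sum, for fixed pairs. Composing $\sigma$ and $\tau$ with independent random swaps within the pairs preserves their laws. It multiplies the terms of each row pair by an independent sign $\zeta$, and those of each column pair by an independent sign $\xi$.

**• The term $X_3$.** For a row pair and a column pair, consider the double difference $A_{uv}-A_{u'v}-A_{uv'}+A_{u'v'}$. After the replacement, $\theta X_3$ becomes $\zeta^\top W\xi$. In absolute value, each entry of $W$ is at most $\theta$ times the product of the double differences of $A$ and of $A^{\sigma\tau}$.

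Let $V$ be the sum of $A_{uv}^4$ over movable $u$ and $v$. The Cauchy–Schwarz inequality gives $\|W\|_F^2\le64\theta^2V\le1/2$. Replacing the signs by standard Gaussians, one side at a time, can only increase the exponential moment. Hence
$$\mathbb E_{\zeta,\xi}\,e^{\zeta^\top W\xi}\le\det(I-W^\top W)^{-1/2}\le e^{\|W\|_F^2}\le e^{64\theta^2V}.$$

**• The terms $X_1$ and $X_2$.** After the replacement, $X_1$ becomes
$$\sum_{\{u,u'\}}c_u\zeta_u\langle b_u-b_{u'},\,b_{\sigma(u)}-b_{\sigma(u')}\rangle .$$
Let $\tilde s_u=s_u+s_{u'}$ if $u$ is paired with $u'$, and $\tilde s_u=0$ if $u$ is unpaired. Averaging over the signs gives
$$\mathbb Ee^{\theta X_1}\le\mathbb E\exp\Big(2\theta^2\sum_u\tilde s_us_{\sigma(u)}\Big).$$
Within a class, the variables $s_{\sigma(u)}$ are negatively associated (Joag-Dev and Proschan, 1983). So the mean of a product of nonnegative increasing functions of these variables is at most the product of the means. Each exponent is at most $4\theta^2s_{\max}^2\le1$, and $e^x\le1+2x$ on $[0,1]$. It follows that
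$$\mathbb Ee^{\theta X_1}\le\exp\Big\{8\theta^2\sum_{\text{row classes }a:\,|a|\ge2}\frac1{|a|}\Big(\sum_{u\in a}s_u\Big)^2\Big\}.$$
The same argument applies to $X_2$. Hölder's inequality with three equal exponents completes the proof. ∎

## D Proof of Theorem 5.1

Let $\Lambda=B^2+\Gamma_R(P)$, and suppose that $1\le n\le m/(L^{C_1}\Lambda)$ with $C_1$ large. We show that the pattern laws of $P^n$ and $P_0^n$ are at total variation distance less than $1/2$. This implies the theorem.

Put $t=\lceil40Bn\rceil$ and $\gamma=2000n/m$, so that $t/m=o(1)$. We apply Steps 1–3 both to $P$ and to $P_0$, for which $r\equiv0$. The counts in Step 1 have the same law in both cases.

**Step 1. Sampling from rounded margins.** Draw independent counts $K_i\sim\pi(\lambda_i)$ for the rows and $K_j\sim\pi(\lambda_j)$ for the columns. Give each category that many *slots*. Order the row slots by independent uniform marks on $[0,1]$.

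Consider the numbers of slots with marks below $1/2$. By Lemma 3.1, these numbers are jointly within distance $C/m$ of independent $\mathrm{Poisson}(\lambda_i/2)$ variables. This has two consequences. The total number $S_Y$ of row slots lies in $[m/2,2m]$ with probability $1-o(1)$. Also, the categories of the first $t$ slots are within distance $o(1)$ of an i.i.d. sample from $p$. The same statements hold independently for the columns. From now on assume $S_Y,S_Z\in[m/2,2m]$.

For $s\le t$, pair the $s$th row slot with the $s$th column slot. Accept a pair with categories $(i,j)$ with probability $(1+r_{ij})/(2B)$. If the pairs are i.i.d. from $P_0$, then the accepted pairs are i.i.d. from $P$, and their number is $\mathrm{Binomial}(t,1/(2B))$. So the first $n$ accepted pairs are within distance $e^{-9}+o(1)$ of $P^n$.

**Step 2. Pooling the categories with one slot.** Let $M_k$ be the number of rows with $K_i=k$. Each row with $K_i\ge2$ is a *vertex* of size $k_i=K_i$. The rows with $K_i=1$, if there are any, form a single vertex $\circ$ of size $k_\circ=M_1$. Define column vertices in the same way. For vertices $u$ and $v$, let $r_{uv}$ be the average of $r$ over their slots.

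The *record* lists the two vertices and the acceptance bit of each of the $t$ pairs. It determines the pattern of the accepted pairs, because each occurrence of $\circ$ is a category that occurs nowhere else. In the *pooled record*, the vertices have the same law, but the bits are conditionally independent with means $(1+r_{uv})/(2B)$. We compare the two records by an argument of the type in Stam (1978).

Condition on the counts, the column slots and the row vertices. Suppose that the row vertex $\circ$ occurs $\ell$ times. Its categories are drawn without replacement from $M=M_1$ possibilities. The $s$th of these bits has mean $\theta_s(i)$ when the category is $i$. Let $\bar\theta_s$ be the average of $\theta_s$ over the $M$ possibilities.

Given the earlier categories, the mean of the $s$th bit is the average of $\theta_s$ over the unused categories. This average has expectation $\bar\theta_s$. If $1\le\ell\le M/2$, its variance is at most
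$$\bar\theta_s(1-\bar\theta_s)\,\frac{s-1}{(M-s+1)(M-1)} .$$
Now apply the chain rule, convexity, and the inequality $\mathrm{KL}\le\chi^2$. The divergence of these $\ell$ bits from independent bits with means $\bar\theta_s$ is at most $2(\ell/M)^2$. By Pinsker's inequality, their total variation distance is at most $2\ell/M$. This bound is trivial when $\ell>M/2$.

The expectation of $2\ell/M$ is $2t/S_Y\le4t/m$. Repeating the argument for the columns shows that the two records are within distance $8t/m=o(1)$.

**Step 3. A Poisson table that generates the pooled record.** Condition on the counts. For each pair of vertices $(u,v)$, draw an independent Poisson number of *candidates* with mean $(2B-1)\gamma k_uk_v/m$. Give each candidate an independent bit with mean $(1+r_{uv})/(2B)$.

List the candidates in uniformly random order. Attach to each candidate a uniform slot of $u$ and a uniform slot of $v$, independently of its bit. Keep a candidate if neither slot belongs to an earlier kept candidate. Stop when $t$ candidates have been kept.

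The proposed pairs of slots are i.i.d. uniform. So the kept row slots and column slots are independent uniform samples without replacement. We therefore obtain the pooled record, unless the candidates run out. Their expected number is at least $B\gamma m/4\ge8t$, and each is kept with conditional probability at least $1/2$. They run out with probability at most $e^{-t}+e^{-t/2}$.

This procedure uses only the table, the vertex sizes and the identity of $\circ$. It is the same procedure under $P$ and under $P_0$.

**Step 4. The second moment.** Call a category *ordinary* if its count lies in $[2,R^2]$. On each side, ordinary vertices of equal size form a class. Every other vertex forms a class by itself.

Permuting vertices within classes does not change the law of the output pattern. It also preserves the null law of the table. We may therefore apply uniform class-preserving permutations to the table under $P$. Let
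$$A_{uv}=\sqrt{k_uk_v/m}\;r_{uv}.$$
For Poisson processes with intensities $\nu$ and $\nu'$, the two likelihood ratios with respect to an intensity $\nu_0$ have inner product $\exp\{\sum(\nu-\nu_0)(\nu'-\nu_0)/\nu_0\}$. Summing over cells and over both values of the bit gives
$$1+\chi^2=\mathbb E_{\sigma,\tau}\exp\big(\gamma\langle A,A^{\sigma\tau}\rangle\big). \tag{8}$$

We prove below that, with probability at least $0.95$ over the counts,
$$\|\Pi_YA\Pi_Z\|_F^2+\Sigma+s_{\max}\lesssim\Lambda. \tag{9}$$
Since $\gamma\Lambda\le2000L^{-C_1}$, Proposition 4.1 and (8) then give $\chi^2=o(1)$ on this event. Adding the errors from Steps 1–3 under both hypotheses, the two pattern laws are within distance $0.06+o(1)<1/2$.

**Step 5. Verification of (9).** By Step 1 and Appendix A, the following statements hold on both sides with probability $1-o(1)$:

- The total number of slots is at most $2m$.
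- Every count satisfies $K_i\le C_0L(1\vee\lambda_i)$.
- Every ordinary category has $\lambda_i\le2R^2$.
- For every $k\in\mathsf K$, we have $\mu_k\lesssim1\vee M_k$.

We work on this event. Omitting terms with $M_k=0$, define the random forms
$$\mathcal F_1(f)=\sum_{k\in\mathsf K}\frac k{M_k}\Big(\sum_{i:K_i=k}f_i\Big)^2+\sum_{i:K_i>R^2}K_if_i^2,$$
$$\mathcal F_2(f)=\sum_{i\text{ ordinary}}K_i\Big(\frac1{\sqrt{M_{K_i}}}+\frac{\sqrt{K_i}}R\Big)f_i^2 .$$
Here $\mathcal F_1(f)$ is the squared norm of $\Pi_Y$ applied to the vector $(\sqrt{k_u}f_u)_u$, where $f_\circ$ is the average of $f$ over the pooled categories.

**• The quadratic terms.** Let $\mathcal F$ be the form $\mathcal F_1+\mathcal F_2$ with each $M_k$ replaced by $\mu_k$. Then $\mathcal F_1+\mathcal F_2\lesssim\mathcal F$. Put
$$\mathcal S(f)=\mu_1^{-1}\sum_i\pi_1(\lambda_i)f_i^2\le\|f\|_\infty^2 .$$
By (5), we have $\mathbb E[\min\{K_i,K_i^{3/2}/R\};K_i\ge2]\le Cw_i''$. Splitting each class sum into its mean and its fluctuation therefore gives
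$$\mathbb E\,\mathcal F\le C(\mathcal Q_\star+\mathcal S).$$
By (7), each tensor product involving $\mathcal S$ is at most $CmB^2$ at $r$. The two sides are independent, so $\mathbb E(\mathcal F^Y\otimes\mathcal F^Z)(r)\le Cm\Lambda$.

By Markov's inequality, with probability at least $0.99-o(1)$, all four quantities $m^{-1}(\mathcal F_a^Y\otimes\mathcal F_b^Z)(r)$ are $\lesssim\Lambda$. In terms of $A$, this implies
$$\|\Pi_YA\Pi_Z\|_F^2+\sum_{a:|a|\ge2}\frac{\sum_{u\in a}s_u}{\sqrt{|a|}}+\sum_{i,j\text{ ordinary}}\frac{\sqrt{K_iK_j}}{R^2}A_{ij}^2\lesssim\Lambda. \tag{10}$$
The first sum in $\Sigma^2$ is at most the square of the middle term, so it is $\lesssim\Lambda^2$.

**• The fourth powers.** Taking two local forms in the definition of $\Gamma_R$ gives
$$\lambda_i\lambda_jr_{ij}^2/m\le\Lambda/R. \tag{11}$$
Let $i$ and $j$ be ordinary. If $\lambda_i,\lambda_j\ge1$, then (11) gives $A_{ij}^2\lesssim\Lambda/R$. Otherwise one count is at most $C_0L$ and the other is at most $R^2$, so $A_{ij}^2\lesssim B^2/R\le\Lambda/R$.

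In every case we also have $A_{ij}^2\le B^2K_iK_j/R^3$. The geometric mean of the two bounds gives
$$A_{ij}^2\lesssim\Lambda\sqrt{K_iK_j}/R^2 .$$
Movable vertices are ordinary. So by (10), the second sum in $\Sigma^2$ is $\lesssim\Lambda^2$.

**• The largest row.** For an ordinary row $i$ we have $s_i=(K_i/m)\,\mathcal F_1^Z(r_{i\cdot})$. If $\lambda_i<1$, this is at most $K_iB^2S_Z/m\lesssim\Lambda$.

It remains to treat the at most $m$ rows with $1\le\lambda_i\le2R^2$. Fix such a row and let $f_j=\sqrt{\lambda_i/m}\;r_{ij}$. The definition of $\Gamma_R$, inequality (11) and the bound $|r|\le B$ give
$$\mathcal Q_\star^Z(f)\le\Lambda,\qquad(1\vee\lambda_j)f_j^2\le2\Lambda/R .$$

Fix $k\in\mathsf K$ and consider $\sum_j\sqrt k\,f_j\mathbf 1(K_j=k)$. Drop the columns with $k>C_0L(1\vee\lambda_j)$. On our event this does not change the sum. By (6), it changes the mean by at most $m^{-8}\sqrt\Lambda$. The remaining summands are independent, and their squares are $\lesssim\Lambda/R$. By Bernstein's inequality, outside an event of probability $m^{-3}$,
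$$k\Big(\sum_{j:K_j=k}f_j\Big)^2\lesssim k\Big(\sum_j\pi_k(\lambda_j)f_j\Big)^2+k\sum_j\pi_k(\lambda_j)f_j^2+\frac\Lambda R .$$

Take a union bound over $i$ and $k$, divide by $\mu_k$, and sum over $k$. At most $2R$ columns have $K_j>R^2$, and each of them has $K_jf_j^2\lesssim\Lambda/R$. We obtain
$$\mathcal F_1^Z(f)\lesssim\mathcal Q_\star^Z(f)+\mathcal S^Z(f)+(|\mathsf K|+2R)\Lambda/R\lesssim\Lambda .$$
Since $K_i\lesssim\lambda_i$, this gives $s_i\lesssim\Lambda$. The columns are handled in the same way. This proves (9) and the theorem. ∎

## E Proof of Proposition 5.2

For a kernel $g$ on $\mathcal Y$, write
$$\mathcal Q_g(f)=\sum_{i,i'}\lambda_i\lambda_{i'}g(i,i')\langle f_i,f_{i'}\rangle,\qquad\|g\|^2=\sum_{i,i'}\lambda_i\lambda_{i'}g(i,i')^2 .$$

**Lemma E.1 (The global kernel).** *Fix a bounded Hilbert-valued function $f$. With probability at least $0.98$, the kernel (1) satisfies $\|g_\star\|^2\lesssim R$ and $\mathcal Q_\star(f)\lesssim\mathcal Q_{g_\star}(f)$.*

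*Proof.* The training budget is exceeded with probability $o(1)$, so we may ignore it. Since $\eta_k\le R$ on $\mathsf K$, inequality (4) gives $\mu_k\lesssim\widehat\mu_k\lesssim\mu_k$ for all $k$ with probability $1-o(1)$. We may therefore replace $\widehat\mu_k$ by $\mu_k$.

Let $G$ be the first part of (1). Write $\omega=\omega'+\omega''$ according to the two terms in its definition. From $\lambda\,\mathrm{poi}(k-1;\lambda)=k\,\mathrm{poi}(k;\lambda)$ we get
$$\mathbb E\varphi_k(i)=\frac{\pi_k(\lambda_i)}{\lambda_i},\qquad \mathrm{Var}\,\varphi_k(i)\le\frac{\eta_k\pi_k(\lambda_i)}{kR\lambda_i},\qquad \mathbb E\omega'(i)=\frac{w_i'}{\lambda_i^2}. \tag{12}$$
Moreover, $\omega'(i)$ is the average of $R$ independent copies of
$$\xi_i=\frac{\eta_{X+2}\mathbf 1(X+2\in\mathsf K)}{(X+1)\sqrt{\mu_{X+2}}}\le\sqrt{\frac2{X+1}},\qquad X\sim\mathrm{Poisson}(\lambda_i).$$

**• Norm of the diagonal part.** By (5) and the Cauchy–Schwarz inequality,
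$$(w_i'/\lambda_i)^2\le C\sum_{k\in\mathsf K}\pi_k(\lambda_i)/\mu_k .$$
A direct calculation gives $R^{-1}\lambda_i^2\mathbb E\xi_i^2\le2\sum_{k\in\mathsf K}\pi_k(\lambda_i)/\mu_k$. Summing over $i$ yields $\mathbb E\sum_i\lambda_i^2\omega'(i)^2\le C|\mathsf K|$.

Since $\mathbb E(1+X_{i1})^{-1}\le1/\lambda_i$, we also have $\mathbb E\sum_i\lambda_i^2\omega''(i)^2\le m/R^2=R$.

**• Norm of $G$.** View $G$ as a positive operator on $\ell^2(\lambda)$, so that $\|G\|^2\le\|G\|_{\mathrm{op}}\,\mathrm{tr}\,G$. By (5) and (12), we have $k\lambda_i\mathbb E\varphi_k(i)^2\le C\pi_k(\lambda_i)$. Hence $\mathbb E\,\mathrm{tr}\,G\le C|\mathsf K|$. Schur's test gives
$$\|G\|_{\mathrm{op}}\le\Big(\sup_i\sum_{k\in\mathsf K}k\varphi_k(i)\Big)\Big(\max_{k\in\mathsf K}\frac1{\mu_k}\sum_i\lambda_i\varphi_k(i)\Big).$$
We claim that both factors are $\lesssim1$ with probability $1-o(1)$.

In the first factor, the sum for a given $i$ consists of $R$ independent terms in $[0,1]$ and has mean at most $C$. So (4) handles the at most $m$ categories with $\lambda_i\ge1$. For the other categories, the sum is at most $\max_s\sqrt{1+X_{is}}$, which (6) controls simultaneously for all of them.

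In the second factor, the Poisson lower tail shows that all terms with $\lambda_i>CLk$ vanish with probability $1-o(1)$. The remaining terms, indexed by $(i,s)$, are independent and at most $CL$. Their total mean is at most $\mu_k$, so (4) applies after rescaling.

Markov's inequality now gives $\|g_\star\|^2\lesssim R$ with probability at least $0.995$.

**• Lower bound for the diagonal part.** We claim that, for each $i$,
$$w_i'+w_i''\lesssim\lambda_i^2\omega(i)\quad\text{with probability at least }0.999. \tag{13}$$
Markov's inequality for $X_{i1}$ gives $\lambda_i^2\omega''(i)\ge10^{-4}w_i''$ with probability at least $1-10^{-4}$. This proves (13) when $w_i'\le Lw_i''$.

Otherwise (7) gives $w_i''<C\lambda_i/L$, which forces $\lambda_i\le R\sqrt{1+\lambda_i}$. Consequently,
$$\mathbb E\xi_i=\frac{w_i'}{\lambda_i^2}\ge\frac{L}{2R\sqrt{1+\lambda_i}} .$$
By the Poisson lower tail, $\xi_i\le C\sqrt{L/(1+\lambda_i)}$ outside an event of probability $m^{-10}$. Also $\xi_i\le2$ always. Therefore
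$$\frac{\mathrm{Var}\,\omega'(i)}{\{\mathbb E\omega'(i)\}^2}\le\frac C{\sqrt L}+o(1),$$
and Chebyshev's inequality proves (13).

The categories that violate (13) carry, in expectation, at most a fraction $0.001$ of $\mathcal D(f)$. So with probability at least $0.998$,
$$\mathcal D(f)\lesssim\sum_i\lambda_i^2\omega(i)\|f_i\|^2 .$$

**• Lower bound for $G$.** We have $\mathcal M(f)\le2\mathcal Q_G(f)+2W$, where
$$W=\sum_{k\in\mathsf K}\frac k{\mu_k}\Big\|\sum_i\{\lambda_i\varphi_k(i)-\pi_k(\lambda_i)\}f_i\Big\|^2 .$$
By independence and (12),
$$\mathbb EW\le\sum_i\|f_i\|^2\sum_{k\in\mathsf K}\frac{\lambda_i\eta_k\pi_k(\lambda_i)}{R\mu_k}.$$
In the inner sum, the terms with $k\ge\max\{2,\lambda_i/2\}$ total at most $2w_i'$. For the other terms, use $\eta_k\pi_k(\lambda_i)\le\lambda_i\,\mathrm{poi}(k-1;\lambda_i)$. They total at most $\lambda_i^2e^{-\lambda_i/8}/R\le Cw_i''$.

Hence $W\le C\mathcal D(f)$ with probability at least $0.995$. Combining the four bounds proves the lemma. ∎

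**Completion of the proof.** Multiplying a kernel by a positive constant does not change the elementary test. We may therefore rescale the local kernel $g_i$ by $\sqrt R/\lambda_i$. It then satisfies $\|g_i\|^2=R$ and $\mathcal Q_{g_i}=\mathcal Q_i$ exactly.

Choose a pair $(u,v)$ that attains at least half of the supremum defining $\Gamma_R$, and call its kernels $g_Y$ and $g_Z$. If $u=\star$, apply Lemma E.1 to the function $i\mapsto r_{i\cdot}$, measured in the Hilbert seminorm given by $\mathcal Q_v^Z$. If $v=\star$, condition on $g_Y$ and apply the lemma to $j\mapsto r_{\cdot j}$, measured by $\mathcal Q_{g_Y}$. With probability at least $0.96$,
$$m\Gamma_R\lesssim(\mathcal Q_{g_Y}\otimes\mathcal Q_{g_Z})(r)=m^4H,\qquad \kappa:=\frac{\|g_Y\|\,\|g_Z\|}{m^2}\lesssim\frac R{m^2}.$$

The number $\kappa$ is the Hilbert–Schmidt norm of the positive operator with kernel $g_Yg_Z$ on $L^2(P_0)$. This operator maps $r$ to $F$, so $\mathbb E_{P_0}F^2\le\kappa H$. Since $P\le BP_0$, we obtain
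$$\psi_1\le2B\kappa H,\qquad\psi_2\le B^2\kappa^2 .$$
With $N_0=mR$, Lemma 2.1 therefore applies as soon as $H\ge CB\kappa/(mR)$. This follows from $\Gamma_R\ge BL^C$. The rejection probability is at least $0.96\times0.9>3/4$. ∎

## F Proofs of the lower bounds

### F.1 Proof of Proposition 6.1

Let $d$ be the largest even integer at most $c(n/\log n)^{1/3}$, and let $\varepsilon^2=C/n$. Take $p_i=q_i\propto d+i$ for $1\le i\le d$. These probabilities lie in $[1/(2d),2/d]$, and consecutive ones differ by at least $1/(2d^2)$. For a $(d/2)\times(d/2)$ matrix $\zeta$ of signs, put
$$f_\zeta(i,j)=(-1)^{i+j}\zeta_{\lceil i/2\rceil,\lceil j/2\rceil},\qquad P_\zeta(i,j)=p_iq_j+\frac{\varepsilon f_\zeta(i,j)}{4d^2}.$$
Then $P_\zeta\in\mathcal P(2)$, and its marginals are $p$ and $q$.

**• The oracle.** Use the first half of the sample to rank the categories on each side by frequency. Accept unless each side shows exactly $d$ categories with distinct frequencies. By Bernstein's inequality, under $P_\zeta$ the ranks equal the true labels with probability at least $0.99$.

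Split the second half into pairs of observations $(Y,Z),(Y',Z')$. Average $f_\zeta(Y,Z)-f_\zeta(Y,Z')$ over these pairs, using ranks as labels and giving unranked categories the score zero. Reject if the average exceeds $\varepsilon/8$.

This test is label-invariant. Its summands are bounded by two. They have conditional mean zero under every product distribution, and mean $\varepsilon/4$ under $P_\zeta$ when the ranks are correct. Chebyshev's inequality bounds both errors by $1/4$.

**• Any single test.** We use the mixture method (Ingster and Suslina, 2003). Draw $\zeta$ uniformly, and let $\zeta'$ be an independent copy. The $\chi^2$ divergence of the mixture of the laws $P_\zeta^N$ from $P_0^N$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_{a,b}c_{ab}\zeta_{ab}\zeta_{ab}'\Big)^N\le\exp\Big(\frac{N^2\varepsilon^4}{8d^2}\Big),$$
where $0\le c_{ab}\le\varepsilon^2/d^2$. If $N\le d/\varepsilon^2$, the total variation distance is below $0.19$. So a test of level $1/4$ has average power below $3/4$. Finally, $d/\varepsilon^2\ge cn^{4/3}/(\log n)^{1/3}$. ∎

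### F.2 Proof of Proposition 6.2

Let $k=\lceil d^{1/2-\epsilon/2}\rceil$ and $a=1/(10\log d)$. For sets $S$ and $S'$ of size $k$, let
$$P(i,j)\propto1+a\,\mathbf 1(i\in S,\ j\in S').$$
For large $d$, this table lies in $\mathcal P(2)$ and its marginal probabilities lie in $[1/(2d),2/d]$.

**• The oracle.** Every cell has $P_0$-probability at most $(1+a/4)/d^2$. Every cell of $S\times S'$ has $P$-probability at least $(1+3a/4)/d^2$. Reject if some $k\times k$ subtable contains at least $(1+a/2)nk^2/d^2$ observations.

This test is label-invariant. By Chernoff's bound and a union bound, both errors are at most $d^{2k}\exp(-ca^2nk^2/d^2)$. Hence $P\in\mathcal C_n$ for $n=\lceil Cd^2(\log d)^3/k\rceil$. For large $d$, we have $N:=\lceil n^{4/3-\epsilon}\rceil\le d^2/2$.

**• The reduction.** We use an entrywise transformation of the type in Ma and Wu (2015) and Brennan et al. (2018). Let $F_0$ and $F_1$ be the $\mathrm{Poisson}(1)$ and $\mathrm{Poisson}(1+a)$ laws, each conditioned to be at most $5\log d$. The conditioning changes each law by $o(d^{-2})$ in total variation. Also $F_1\le2F_0$ for large $d$.

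Given a matrix of bits, replace each one by a draw from $F_1$ and each zero by a draw from $2F_0-F_1$. A fair bit then produces a draw from $F_0$, and a planted bit produces a draw from $F_1$. Read the resulting matrix as cell counts, list its observations in random order, and keep the first $N$.

Up to a total variation error that vanishes as $d\to\infty$, this is an i.i.d. sample. It comes from the uniform product distribution in the unplanted case, and from $P$ in the planted case. A polynomial-time test of the kind excluded in the proposition would therefore distinguish the two cases with both errors below $1/3$ for all large $d$. This contradicts the planted biclique hypothesis. ∎
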